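# Selection or Elimination: Size Bounds for Generating Baskets with a Transformer Choice Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-choice model gives the probability of each basket that a customer may buy from an assortment. The Transformer Choice Net (TCNet) of Wang, Li and Talluri generates a basket by selecting one item at a time, and it is universal when allowed exponential size. We ask how far this size can be reduced for models that a small circuit can simulate. Consider baskets of $k\le N^{1-\delta}$ items from assortments of $N$ items, with the catalogue size and the inverse error polynomial in $N$. Assuming exponentially secure pseudorandom generators, for growing $k$ some polynomial-size simulators require a TCNet of size $N^{\Omega(k)}$, in whatever order it selects the items. However, if the network *eliminates* items and the basket is what remains, then size $2^{O(k^2/N)}$ times a polynomial suffices for every simulator. Among constructions that use the simulator as a black box, both exponents are optimal up to constant factors, with no hardness assumption. These results concern representation by networks with a deep decoder, not training.

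## 1 Introduction

A retailer that wants to forecast baskets faces a counting problem. An assortment of $N$ items has $\binom Nk$ baskets of size $k$, far too many to score one by one. A common remedy is to build the basket in steps, so that each step chooses among at most $N$ items.

The Transformer Choice Net of Wang, Li and Talluri (2023) takes this route. It reads the assortment and the candidates not yet chosen, and outputs probabilities for the next choice. Their Theorem 2 and Corollary 1 show that TCNets are universal for sequential choice models, and hence for multi-choice models. The network in their proof has $n3^n$ hidden units for $n$ items. The models one hopes to learn have much shorter descriptions. Often they can be simulated by drawing a customer type and computing what that customer buys. Does a small simulator guarantee a small TCNet?

The difficulty is that a TCNet remembers nothing between steps except the candidate set. It cannot privately draw a type and keep it. On the other hand, the order of its steps is unobserved, so it may use an order designed to carry information. In this paper we measure the value of that freedom. The answer depends on whether the basket consists of the items that the network removes from the candidate set (*selection*, as in Wang et al.) or those it leaves there (*elimination*).

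Our contributions are listed below. In the first three, $k$ grows with $N$ and is at most $N^{1-\delta}$, and both $n$ and the inverse error are polynomial in $N$.

- We show that selection cannot avoid the combinatorial explosion. Assuming exponentially secure pseudorandom generators, there is a polynomial-size simulator for which every TCNet of size $N^{o(k)}$ has total variation error $1-o(1)$. The bound covers adaptive and randomized orders and networks of any depth.
- We show that elimination can avoid it. With a deep decoder, the same architecture approximates every simulator with overhead $2^{O(k^2/N)}$ times a polynomial. The overhead is polynomial for $k=O(\sqrt{N\log N})$.
- We prove unconditionally that both exponents have the optimal order for black-box constructions.
- We find a sharp threshold for large baskets. Under the same assumption, for simulators with $\log^2N$ random bits, selection has polynomial overhead exactly when baskets hold a fixed fraction above one half of the assortment. Elimination has it exactly when the fraction is below one half.

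## 2 Literature Review

This section reviews work on basket models, on the limits of sequential generation, and on the coding tools we use.

**Sequential and multi-choice models.** Ruiz et al. (2020) and Wang et al. (2023) treat a basket as a sequence of selections in an unobserved order. Other models start from a latent customer type, such as mixed logit (McFadden and Train, 2000) and the RUMnet (Aouad and Désir, 2022). Letting such a customer buy the best $k$ items gives, after discretization, a simulator in our sense. Elimination as a theory of choice is due to Tversky (1972). Here it is a way to run a network, with no behavioral claim attached.

**Limits of sequential generation.** Lin et al. (2021) give complexity-theoretic limits on autoregressive models. Kim et al. (2025) show that random orders can create hard prediction problems that a good order avoids. Yang et al. (2025) study the computational power gained by rewriting and deleting tokens.

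The closest work is Arnon et al. (2026). They show that pseudorandom generators are hard to sample token by token in any *fixed* order, even with logarithmic memory, and that samplers which choose where to insert each token escape this obstruction. We also use pseudorandomness for hardness, but our lower bound holds when the order is chosen adaptively. For sets, we identify the density at which a free order starts to help, and we bound the gain from both sides.

**Coding and derandomization.** A shrinking candidate set is a write-once memory in the sense of Rivest and Shamir (1982). Our memory must also erase itself, because the final state has to be the basket. We build it from symmetric chains (de Bruijn et al., 1951; Greene and Kleitman, 1976) and coding for memories with stuck cells (Kuznetsov and Tsybakov, 1974). Reducing a sampler's randomness to roughly its output length is studied by Dubrov and Ishai (2006). We need only a nonuniform version, which follows from limited independence in the manner of Trevisan and Vadhan (2000).

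## 3 Problem Setup

### 3.1 Preliminaries on Choice Models

There are $n$ items. We consider assortments $S$ of size $N\le n$ and baskets of size $k$, where $1\le k<N$. We write $\log$ for the binary logarithm and $\mathrm{TV}$ for total variation distance.

**Simulators.** A *simulator* is a function $G$ that maps an assortment $S$ and a *type* $z\in\{0,1\}^m$ to a $k$-subset of $S$. Its multi-choice model $P(\cdot\mid S)$ is the law of $G(S,z)$ for uniform $z$. Its size $s\ge m$ is the size of a Boolean circuit computing it. Put

$$\Lambda=\log\binom Nk,\qquad H=\min\{m,\Lambda\},\qquad \rho=k/N.$$

Thus $H$ is an upper bound on the entropy of the basket.

**Policies.** A *policy* is a randomized Boolean circuit that maps a pair $C\subseteq S$ to an item of $C$ or to "stop". Its size is the length of its description in bits. A *run* starts from $C=S$ and removes the returned item, using fresh coins at each step, until the policy stops or $C$ is empty. The output is $S\setminus C$ under *selection* and $C$ under *elimination*.

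A *black-box policy* may also contain gates that evaluate $G$, without paying for a circuit for $G$. Its wiring may depend on $G$ in any way.

### 3.2 Representation Task

If $Q(\cdot\mid S)$ is the law of the output, the *error* is $\max_{|S|=N}\mathrm{TV}(P(\cdot\mid S),Q(\cdot\mid S))$. We seek small TCNets with small error.

**Network size.** We use the architecture of Wang et al., including their virtual stopping item, and allow the utility decoder to be a ReLU network of any depth. Arithmetic has finite precision. The size $W$ of a TCNet is the number of bits needed to store its weights, its item features and one item's activations.

A forward pass followed by sampling, or by taking the most likely item, is then a policy of size $\mathrm{poly}(n,W)$. Our lower bounds use nothing else about the architecture. Conversely, a TCNet can imitate any policy with polynomial overhead (Lemma 1).

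**Hardness assumption.** With an NP oracle one can sample a type conditionally on a partial basket (Jerrum et al., 1986). A superpolynomial lower bound for small simulators would therefore imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Outside the black-box model, we assume that exponentially secure pseudorandom generators exist.

**Assumption 1.** There is $a>0$ such that, for all large $\lambda$ and all $L\le2^{a\lambda}$, some circuit $g:\{0,1\}^\lambda\to\{0,1\}^L$ of size $\mathrm{poly}(\lambda,L)$ has the following property. No circuit of size $2^{a\lambda}$ distinguishes its output on a uniform seed from a uniform string with advantage above $2^{-a\lambda}$.

## 4 Choosing by Elimination

Our policy records the customer's type in the pattern of eliminated items and later erases the record. Erasure is the delicate part. The last steps must be taken without the type, since it may be infeasible to recover it from a nearly finished basket.

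### 4.1 Symmetric Chains

A *symmetric chain* in a $b$-element set is a nested sequence of subsets of sizes $w,w+1,\dots,b-w$. All the subsets can be partitioned into symmetric chains so that the next and previous sets on a chain are computable in polynomial time (Greene and Kleitman, 1976). We call these two operations *raising* and *lowering*. A set is *minimal* if it cannot be lowered.

Every set of size below $b/2$ can be raised. For $w\le b/2$, every chain through size $w-1$ continues to size $w$. The fraction of $w$-sets that are minimal is therefore

$$1-\binom b{w-1}\Big/\binom bw=1-\frac{w}{b-w+1}.\tag{1}$$

### 4.2 A Record That Erases Itself

Take disjoint *blocks* $Y_0,\dots,Y_T\subseteq S$ with union $Y$, and a matrix $\Gamma\in\mathbb F_2^{m\times T}$. Given a basket $B$, call an index $j\ge1$ *free* if $B\cap Y_j$ is minimal. Suppose that

$$|B\cap Y_j|<\tfrac12|Y_j|\ \ (j\ge1),\qquad |B\cap Y_0|+T\le\tfrac12|Y_0|,\tag{2}$$

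and that the free columns of $\Gamma$ span $\mathbb F_2^m$.

Given a type $z$, use a fixed Gaussian elimination routine to solve $\Gamma y=z$ subject to $y_j=1$ at every index that is not free. Put $D_0=B$. Obtain $D_j$ from $D_{j-1}$ by raising its part in $Y_j$ if $y_j=1$, and its part in $Y_0$ if $y_j=0$. Condition (2) makes every raise possible. We have $|D_j|=|B|+j$ and $D_j\setminus B\subseteq Y$.

**Reading.** For $l\ge j$, the set $D_l\cap Y_j$ is minimal exactly when $y_j=0$. Hence $D_T\cap Y$ determines $y$, and with it $z$.

**Erasing.** *Erasing step $j$* lowers the part in $Y_j$ if possible, and otherwise lowers the part in $Y_0$. It maps $D_j$ to $D_{j-1}$ without using $z$ or $B$.

### 4.3 Phases of the Policy

The policy has three phases.

First, it writes the type. Each of its first $O(H/\log N)$ removals spells out $\Theta(\log N)$ bits of $z$. The removed items must miss the eventual basket. We ensure this by rejection sampling, which is the only step whose cost can be superpolynomial.

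Second, knowing $z$, it computes $B$ and shrinks the candidate set to $D_T$. It treats $Y$ first, so that the type remains readable when the first record is destroyed.

Third, it applies erasing steps $T,\dots,1$ and arrives at $B$.

## 5 Expressiveness of Selection and Elimination

For selection, enumerating the types already gives the best possible order of exponent.

**Theorem 1.** *(a) Every simulator has a selection TCNet with error at most $\varepsilon$ and size $2^{O(H)}\,\mathrm{poly}(n,s,1/\varepsilon)$.*

*(b) Under Assumption 1 there are $c,c_0>0$ such that the following holds. Let $n=N$, $k\le N/2$ and $H\ge c_0\log N$. There is a simulator of size $\mathrm{poly}(N)$, with at most $m$ type bits, for which every selection TCNet of size at most $2^{cH}$ has error at least $1-2^{-cH}$.*

The hard instance has a single assortment, and its customers can be taken to be rational: each type ranks its basket first and buys its top $k$ items.

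The lower bound rests on a count. Up to size $N/2$, there are fewer small sets than large ones, so few partial baskets lead reliably to a typical full basket. One can therefore search backwards from a basket, and this search breaks pseudorandomness. Under elimination the count is reversed. Many candidate sets can merge into each basket, which leaves room for the record of Section 4.2.

**Theorem 2.** *Fix $\delta\in(0,\frac12)$. Let $k\le(\frac12-\delta)N$, $\varepsilon\in(0,\frac12)$ and $H\log(n/\varepsilon)\le N^{1-\delta}$. Every simulator has an elimination TCNet with error at most $\varepsilon$ and size*

$$2^{O(kH/(N\log N))}\,\mathrm{poly}(n,s,1/\varepsilon),$$

*where the constants depend only on $\delta$. If basket sizes vary and are at most $k$, the same size gives error $\varepsilon+O(k\log N/N)$.*

Both upper bounds come from black-box policies, whose sizes obey the same bounds with $m$ in place of $s$. In that model, neither exponent can be improved by more than a constant factor.

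**Theorem 3.** *There are absolute constants $c,c_0>0$ such that the following holds. Let $n=N$, $k\le N/2$ and $H\ge c_0\log N$. There is a simulator with at most $m$ type bits, not necessarily of small size, for which every black-box policy with error at most $1/4$ has size at least*

$$2^{cH}\ \text{ under selection},\qquad \frac cN\,2^{ckH/(N\log N)}\ \text{ under elimination}.$$

The proofs are in Appendices B–D. When $k\le N^{1-\delta}$ we have $\delta k\log N\le\Lambda\le k\log N$. Leaving $m$ unrestricted, and applying Theorem 2 with $\delta/2$, gives the results announced in the introduction.

**Corollary 1.** *Fix $\delta\in(0,1)$. Let $k\to\infty$ with $k\le N^{1-\delta}$, let $\varepsilon\le1/4$, and let $n$ and $1/\varepsilon$ be polynomial in $N$. Elimination achieves error $\varepsilon$ with size $2^{O(k^2/N)}\,\mathrm{poly}(N,s)$. Under Assumption 1, selection needs size $N^{\Omega(k)}$ for some polynomial-size simulators. In the black-box model, the worst-case overheads are $2^{\Theta(k^2/N)}$ and $N^{\Theta(k)}$, up to polynomial factors.*

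Selecting a basket is the same as eliminating down to its complement. Applying Theorems 1(b) and 2 to baskets and to their complements locates the threshold.

**Corollary 2.** *Suppose Assumption 1 holds. Fix $\theta\in(0,1)$, and let $n=N$, $k=\lfloor\theta N\rfloor$ and $m=\lceil\log^2N\rceil$. Selection TCNets of polynomial size achieve error $1/4$ for all polynomial-size simulators if and only if $\theta>1/2$. Elimination TCNets do so if and only if $\theta<1/2$.*

## 6 Conclusion and Future Directions

At unlimited size, selection and elimination are equally expressive. At polynomial size, and under Assumption 1, they are not. For baskets of up to about $\sqrt{N\log N}$ items, elimination approximates every efficiently simulated model, while selection fails once $k$ grows. We close with two open directions.

**Training.** Our elimination order is designed from the simulator. We do not show that it can be found from basket data. It would be useful to know whether learned elimination orders help on real datasets.

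**The remaining ranges.** The lower bound for elimination is proved only in the black-box model. Theorem 2 also leaves out entropies close to $N$ and densities tending to $1/2$.

## References

- Aouad, A., Désir, A. (2022). Representing random utility choice models with neural networks. arXiv:2207.12877.
- Arnon, G., Bogdanov, A., Lou, P., Malavolta, G., Rosen, A., Taschin, L. (2026). Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615.
- Bellare, M., Rompel, J. (1994). Randomness-efficient oblivious sampling. *FOCS*.
- de Bruijn, N., van Ebbenhorst Tengbergen, C., Kruyswijk, D. (1951). On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23.
- Dubrov, B., Ishai, Y. (2006). On the randomness complexity of efficient sampling. *STOC*.
- Greene, C., Kleitman, D. (1976). Strong versions of Sperner's theorem. *J. Combin. Theory A* 20.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
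- Jerrum, M., Valiant, L., Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.
- Kim, J., Shah, K., Kontonis, V., Kakade, S., Chen, S. (2025). Train for the worst, plan for the best: Understanding token ordering in masked diffusions. arXiv:2502.06768.
- Kuznetsov, A., Tsybakov, B. (1974). Coding in a memory with defective cells. *Probl. Peredachi Inf.* 10.
- Lin, C.-C., Jaech, A., Li, X., Gormley, M., Eisner, J. (2021). Limitations of autoregressive models and their alternatives. *NAACL*.
- McFadden, D., Train, K. (2000). Mixed MNL models for discrete response. *J. Appl. Econometrics* 15.
- Rivest, R., Shamir, A. (1982). How to reuse a "write-once" memory. *Inform. and Control* 55.
- Ruiz, F., Athey, S., Blei, D. (2020). SHOPPER: A probabilistic model of consumer choice with substitutes and complements. *Ann. Appl. Stat.* 14.
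- Trevisan, L., Vadhan, S. (2000). Extracting randomness from samplable distributions. *FOCS*.
- Tversky, A. (1972). Elimination by aspects: A theory of choice. *Psychol. Rev.* 79.
- Wang, H., Li, X., Talluri, K. (2023). Transformer Choice Net: A transformer neural network for choice prediction. arXiv:2310.08716.
- Yang, C., Zhou, C., Wipf, D., Li, Z. (2025). On powerful ways to generate: Autoregression, diffusion, and beyond. arXiv:2510.06190.

## Appendix A: Two Preliminary Lemmas

**Lemma 1.** *For every policy of size $W$, there is a TCNet of size $\mathrm{poly}(n,W,1/\varepsilon)$ whose run is within total variation $\varepsilon$ of the policy's run on every assortment.*

*Proof.* Treat "stop" as an item that is always offered, and let $\gamma$ be a small multiple of $\varepsilon/n^2$. There are at most $(n+1)3^n$ triples $(i,C,S)$. By Hoeffding's inequality and a union bound, some $O(n/\gamma^2)$ fixed coin strings give empirical frequencies $\hat p_i(C,S)$ within $\gamma$ of the policy's probabilities for every triple.

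The encoders in the proof of Theorem 2 of Wang et al. have $O(n^2)$ weights. From one-hot features, they give candidate $i$ the vector $\mathbf 1_{\{i\}}+\mathbf 1_C+\mathbf 1_S$. Differences of ReLUs recover the three indicator vectors, even after small rounding errors, and ReLUs simulate Boolean gates. A decoder of polynomial size can therefore output $\ln(\hat p_i+\gamma)$ to accuracy $\gamma$. After the softmax, each of the at most $n$ steps has error $O(n\gamma)$. ∎

**Lemma 2.** *For every simulator $G$, there is a circuit $\psi$ of size $\mathrm{poly}(n,m)$ with at most $H+O(\log(n/\varepsilon))$ input bits such that $G(S,\psi(\cdot))$ has error at most $\varepsilon$.*

*Proof.* Put $r=2n+4$, and let $M$ be the least power of two with $M\ge4r2^\Lambda/\varepsilon^2$. If $2^m\le M$, take the identity. Otherwise let $\psi$ evaluate a random polynomial of degree below $r$ over $\mathbb F_{2^m}$ at $M$ distinct points. Its values are uniform and $r$-wise independent.

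For a sum $V$ of $r$-wise independent $[0,1]$-valued variables with mean $\mu$, and even $r\ge4$, Bellare and Rompel (1994) prove

$$\Pr(|V-\mu|\ge x)\le8\big((r\mu+r^2)/x^2\big)^{r/2}.$$

Let $V$ count the inputs that yield $B$ from $S$, so that $\mu=MP(B\mid S)$. With $x=2\sqrt{r\mu+r^2}$, the bound is $4^{-n}/2$. There are at most $3^n$ pairs $(B,S)$, so some $\psi$ satisfies $|V-\mu|<x$ for all of them. Summing over $B$ and using Cauchy–Schwarz, the error is at most $\sqrt{r2^\Lambda/M}+r2^\Lambda/M\le\varepsilon$. ∎

## Appendix B: Proof for Theorem 1

For part (a), apply Lemma 2 and select the items of the basket in increasing order. Enumerating all types gives the conditional law of the next item. Lemma 1 turns this policy into a TCNet.

For part (b) there is one assortment $S$. Since $H\le k\log N$, a large $c_0$ makes $k$ and $N$ large. Put $j=\lfloor k/10\rfloor$. Call two $k$-sets *close* if they share at least $k-j$ items, and call a family *separated* if no two distinct members are close.

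We need two estimates. As $\rho\le1/2$, we have $\Lambda\le k\log(e/\rho)\le2.5\,k\log(1/\rho)$ and $\binom kj\le2^{k/2}\le\rho^{-k/2}$. So a uniform $k$-set is close to a given one with probability at most

$$\binom kj\rho^{k-j}\le\rho^{0.4k}\le2^{-0.16\Lambda}.\tag{3}$$

Since $j\ge k/20$ and $j-1\ge j/2$, we also have

$$R:=\frac{\binom N{k-j}}{\binom Nk}=\prod_{i=0}^{j-1}\frac{k-i}{N-k+i+1}\le(2\rho)^je^{-j(j-1)/(2k)}\le2^{-\Lambda/4000}.\tag{4}$$

**Lemma 3.** *Let a policy of size $W$, possibly black-box, have selection law $Q$, and let $0<\eta<1/2$. There is a randomized test on $k$-sets, of size $\mathrm{poly}(N,W,1/\eta)$ and built from the policy alone, with two properties.*

1. *It accepts a uniform $k$-set with probability at most $2\eta+R/\eta$.*
2. *For every law $P$ on a separated family $\mathcal F$, it accepts a sample from $P$ with probability at least $1-\mathrm{TV}(P,Q)-3\eta$.*

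*Proof.* Let $h(A,B)$ be the probability that a run started from $C=S\setminus A$ outputs $B$.

On input $B$, the test starts with the list $\mathcal L_k=\{B\}$. For $l=k-1,\dots,k-j$, it considers every set $A$ obtained by deleting one item from a member of $\mathcal L_{l+1}$. It estimates $h(A,B)$ by simulation and puts $A$ in $\mathcal L_l$ if the estimate is at least $3\eta/2$. It accepts as soon as a list has more than $N/\eta^2$ members, or if $\mathcal L_{k-j}$ is nonempty. Otherwise it rejects.

The test makes at most $N^3/\eta^2$ estimates. With $O(\eta^{-2}\log(N/\eta))$ runs for each, all are accurate to $\eta/2$ except with probability $\eta$.

For property 1, note that $\sum_Bh(A,B)\le1$. For uniform $B$, the expected number of $l$-sets $A$ with $h(A,B)\ge\eta$ is therefore at most $\binom Nl/(\eta\binom Nk)$. This is at most $1/\eta$ because $l\le k\le N/2$, and it equals $R/\eta$ when $l=k-j$. With accurate estimates, the lists contain only such sets. Markov's inequality bounds the probabilities of the two ways of accepting by $\eta$ and $R/\eta$.

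For property 2, let $\mathcal F'$ consist of those $B\in\mathcal F$ that have a chain $A_{k-j}\subset\dots\subset A_{k-1}\subset B$ with $|A_l|=l$ and $h(A_l,B)\ge2\eta$ for every $l$. With accurate estimates, the test accepts every member of $\mathcal F'$.

A run that outputs $B\in\mathcal F\setminus\mathcal F'$ visits a set $A$ with $|A|\ge k-j$ and $h(A,B)<2\eta$. By separation, $B$ is the only member of $\mathcal F$ containing $A$. So the probability of ending anywhere in $\mathcal F$ from $A$ is below $2\eta$. Conditioning on the first visit to a set with this last property gives $Q(\mathcal F\setminus\mathcal F')\le2\eta$. Hence

$$1-\mathrm{TV}(P,Q)=\sum_{B\in\mathcal F}\min\{P(B),Q(B)\}\le P(\mathcal F')+2\eta,$$

and the test accepts with probability at least $P(\mathcal F')-\eta$. ∎

**The hard simulator.** Take $g$ from Assumption 1 with $\lambda=\lfloor H/20\rfloor$ and $L=2N$. Identify its outputs with elements of $\mathbb F_{2^{2N}}$. For field elements $\alpha\ne0$ and $\beta$, let $\varphi(y)$ be the $k$-set whose lexicographic rank is $\alpha y+\beta$, read as an integer modulo $\binom Nk$. This map has size $\mathrm{poly}(N)$. It sends a uniform $y$ to within total variation $2^{-N}$ of a uniform $k$-set.

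For random $(\alpha,\beta)$, two distinct inputs go to a uniform pair of distinct field elements. Given the first element, the second yields each $k$-set with probability at most $2/\binom Nk$. By (3), the expected number of pairs of distinct outputs of $g$ with close images is at most $2^{2\lambda-0.16\Lambda}<1$. Fix $(\alpha,\beta)$ with no such pair and put $G=\varphi\circ g$. Its image is separated.

Now take a TCNet of size at most $2^{cH}$, and apply Lemma 3 with $\eta=2^{-2cH}$. For small $c$ and large $c_0$, the test composed with $\varphi$ has size at most $2^{a\lambda}$. Assumption 1 applies for each fixing of its coins, so

$$1-\mathrm{TV}(P,Q)\le5\eta+R/\eta+2^{-N}+2^{-a\lambda}\le2^{-cH},$$

where the last step uses (4). ∎

## Appendix C: Proof for Theorem 2

If $H\le\log(n/\varepsilon)$, or if $N$ is bounded in terms of $\delta$, then Theorem 1(a) applied to the complementary baskets gives polynomial size. Assume that neither holds.

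Put $\varepsilon'=\varepsilon/12$ and $\ell=\lfloor\frac\delta2\log N\rfloor$. Apply Lemma 2 with error $\varepsilon'$ and pad with unused bits. We may then assume that $z=(z_1,\dots,z_t)$, with digits $z_a\in\{0,1\}^\ell$ and $m=t\ell=O(H)$. Set

$$b=\lceil2\delta^{-2}\ln(N/\varepsilon')\rceil,\qquad T=\lceil2\delta^{-1}(m+\ln(1/\varepsilon'))\rceil,\qquad\bar w=e^{3\rho t}/\varepsilon'.$$

**Layouts.** Identify $S$ with $\{1,\dots,N\}$ in increasing order. A *layout* consists of a matrix $\Gamma\in\mathbb F_2^{m\times T}$ and the following disjoint sets:

- *cells* $X_{a,v}$ of size $b$, for $1\le a\le t$ and $v\in\{0,1\}^\ell$;
- blocks $Y_1,\dots,Y_T$ of size $b$, and a block $Y_0$ of size $bT$.

These occupy $b(t2^\ell+2T)=O(N^{1-\delta/2})\le N/4$ positions. In particular, $N-t>k+T$.

For a type $z$ with basket $B=G(S,z)$, define

$$w_a(z)=\prod_{i\le a}\frac b{|X_{i,z_i}\setminus B|}.$$

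Call $z$ *good* if:

1. $B$ occupies at most a fraction $(1-\delta)/2$ of each block and of each cell $X_{a,z_a}$;
2. the free columns of $\Gamma$ span $\mathbb F_2^m$;
3. $w_t(z)\le\bar w$.

Since $\delta b\ge2$, a good type meets all the requirements of Section 4.2.

**Most types are good.** Fix $S$ and $z$, and choose the layout uniformly. Relative to the layout, $B$ is a uniform $k$-set. Hoeffding (1963) shows that the moment generating function of a hypergeometric count is at most that of the corresponding binomial, so the usual tail bound applies. Condition 1 therefore fails with probability at most $Ne^{-\delta^2b/2}\le\varepsilon'$.

Next, condition on sizes $|B\cap Y_j|$ that obey condition 1. The sets $B\cap Y_j$ are independent and uniform of those sizes. By (1), each index is free with probability at least $\delta$, independently. A fixed nonzero vector is thus orthogonal to all free columns with probability at most $(1-\delta/2)^T$. So the probability that condition 1 holds and condition 2 fails is at most $2^m(1-\delta/2)^T\le\varepsilon'$.

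Finally, $1/(1-x)\le4^x$ on $[0,\frac12]$. Under condition 1 this gives $w_t(z)\le4^{V/b}$, where $V=\sum_a|B\cap X_{a,z_a}|$. Moreover,

$$\mathbb E\,4^{V/b}\le(1+3\rho/b)^{tb}\le e^{3\rho t}.$$

By Markov's inequality, the probability that condition 1 holds and condition 3 fails is at most $\varepsilon'$. In total, $z$ is bad with probability at most $3\varepsilon'$.

**Choosing a layout from the assortment.** For each $S$, a random layout has a fraction at most $6\varepsilon'$ of bad types with probability at least $1/2$. Hence some list of $n+1$ layouts contains such a layout for every $S$.

By Hoeffding's inequality and a union bound, some fixed sample of $O(n/\varepsilon'^2)$ types estimates the bad fraction to within $\varepsilon'$ for every $S$ and every listed layout. The policy stores the list and the sample, and uses the first layout with the lowest estimate. This layout depends only on $S$. Its set $\mathcal Z$ of good types satisfies

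$$|\mathcal Z|\ge(1-8\varepsilon')2^m\ge2^{m-1}.$$

**Writing the type.** Consider the following ideal process. Draw $z$ uniformly from $\mathcal Z$. Then draw $\sigma_1,\dots,\sigma_t$ independently, with $\sigma_a$ uniform in $X_{a,z_a}\setminus G(S,z)$. The set $\{\sigma_1,\dots,\sigma_a\}$ determines both its order and the digits $z_1,\dots,z_a$.

Suppose the prefix $\sigma=(\sigma_1,\dots,\sigma_a)$ has been removed, where $0\le a<t$. A *trial* completes its $a$ digits uniformly to a type $z$. The trial rejects if $z$ is bad or $G(S,z)$ meets $\sigma$. Otherwise it accepts with probability $w_a(z)/\bar w\le1$. The policy makes up to $K=\lceil2t\bar w/\varepsilon'\rceil$ trials. Using the first accepted type, it removes a uniform item of $X_{a+1,z_{a+1}}\setminus G(S,z)$.

In the ideal process, a compatible pair $(z,\sigma)$ has probability $w_a(z)/(b^a|\mathcal Z|)$. An accepted type therefore has exactly the ideal conditional law given $\sigma$, and so does the next item. If $\pi(\sigma)$ is the ideal probability of the prefix, a trial accepts with probability

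$$p(\sigma)=\frac{|\mathcal Z|\,b^a\,\pi(\sigma)}{2^{\ell(t-a)}\,\bar w}\ge\frac{(2^\ell b)^a\,\pi(\sigma)}{2\bar w}.$$

There are at most $(2^\ell b)^a$ prefixes. Summing over those with $\pi(\sigma)>0$, the probability that all trials fail is

$$\sum_\sigma\pi(\sigma)(1-p(\sigma))^K\le\sum_\sigma\frac{\pi(\sigma)}{Kp(\sigma)}\le\frac{2\bar w}K\le\frac{\varepsilon'}t.$$

Thus the first $t$ removals can be coupled with the ideal process, except with probability $\varepsilon'$.

**The complete policy.** Let $x$ be the number of removed items outside $Y$. The policy uses the first applicable rule below, and stops if that rule cannot be carried out.

1. If $|C|=k$, stop. If $|C|=k+j$ with $1\le j\le T$, apply erasing step $j$.
2. If $x<t$, take a writing step as above.
3. Read $z$ from the cells if $x=t$, and from the blocks if $x>t$. Compute $B$ and $D_T$. Remove an item of $C\setminus D_T$, taking it from $Y$ if possible.

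After the ideal writing phase, $z$ is uniform on $\mathcal Z$. The removed items lie outside $B\cup Y$, so $C\supseteq D_T$. While $x=t$, rule 3 reads $z$ correctly from the cells. The count $x$ increases again only once $C\cap Y=D_T\cap Y$, and from then on the blocks give $z$. The run therefore reaches $D_T$, and rule 1 takes it through $D_{T-1},\dots,D_0=B$.

The policy has size $\bar w\cdot\mathrm{poly}(n,s,1/\varepsilon)$, and $t=O(H/\log N)$. Lemma 1 gives a TCNet of the stated size. The errors are $\varepsilon'$ from Lemma 2, $8\varepsilon'$ from bad types, $\varepsilon'$ from failed trials, $\varepsilon'$ from implementing the draws with fair coins, and $\varepsilon'$ from Lemma 1. They sum to $\varepsilon$.

**Variable basket sizes.** There are at most $(k+1)2^\Lambda$ baskets of size at most $k$, so Lemma 2 still applies. The estimates for good types also hold for smaller baskets.

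Add to the layout a register $J$ of $2+\lceil\log(k+1)\rceil$ positions, consisting of two flags $f,f'$ and a counter. Require the baskets of good types to avoid $J$. This adds at most $2k|J|/N$ to the bound on the bad fraction. If that quantity exceeds $1/6$, the claim is vacuous. Otherwise $|\mathcal Z|\ge2^{m-1}$ still holds.

In rule 3, enlarge the target $D_T$ by $f'$ and by the counter positions that spell $|B|$ in binary, and remove $f$ last. Replace rule 1 by the following two cases.

- If $f\notin C$ and $f'\in C$, read $|B|$ from the counter and put $j=|C\setminus J|-|B|$. Apply erasing step $j$ if $j>0$, and remove $f'$ if $j=0$.
- If $f,f'\notin C$, remove an item of $C\cap J$, or stop if there is none.

The run again ends at $B$. ∎

## Appendix D: Proof for Theorem 3

Put $\lambda=\lfloor H/20\rfloor$ and $M=2^\lambda$. Let the $M$ values of $G$ be independent uniform $k$-sets, and let $\mathcal F$ be its image. By (3), with probability at least $3/4$ no two of these values are close. Call such a $G$ *regular*. For regular $G$, the family $\mathcal F$ is separated and has $M$ members, and $P$ is uniform on it.

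We show, for each of the two directions, that the probability that $G$ is regular and admits too small a policy is at most $1/4$. Some regular $G$ then satisfies both bounds. There are at most $2^{W+1}$ policies of size at most $W$, and each calls $G$ at most $NW$ times per run.

### D.1 Selection

Fix a policy of size at most $W=\lfloor2^{cH}\rfloor$, and take the test of Lemma 3 with $\eta=1/100$. It calls $G$ at most $q=\mathrm{poly}(N,W)$ times.

A *round* draws a uniform type $z$ and a uniform $k$-set $U$, and runs the test on $G(z)$ and on $U$ with independent coins. The round is *won* if the first input is accepted and the second is rejected. Let $\omega(G)$ be the probability of winning. If $G$ is regular and the policy has error at most $1/4$, then Lemma 3 and (4) give $\omega(G)\ge0.72\cdot0.97>2/3$.

Now play $r=4(W+3)$ rounds against a random $G$, revealing its values only when they are needed. Condition on the earlier rounds. Compare the next round with a modified round in which the first input is an independent uniform set $U'$. The two tests in the modified round are exchangeable, so it is won with probability at most $1/2$.

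If $G(z)$ is still unrevealed, we can couple the two rounds by setting $G(z)=U'$ in the real one. They then agree unless the modified round queries $z$. Since $z$ is independent of the modified round, the real round is won with probability at most

$$\frac12+\frac{r(2q+1)}M\le\frac59,$$

provided $c$ is small and $c_0$ is large.

It follows that $\mathbb E\,\omega(G)^r\le(5/9)^r$, and so $\Pr(\omega(G)>2/3)\le(5/6)^r\le2^{-W-3}$. A union bound over policies gives $1/4$.

### D.2 Elimination

Set

$$t=\Big\lfloor\frac\lambda{2\log N}\Big\rfloor,\quad p=(1-\rho)^t,\quad W=\Big\lfloor\frac1{64eNp}\Big\rfloor,\quad u=W+N+8,\quad r=32u.$$

Then $t\le N-k$ and $\binom Nt\le\sqrt M$. Since $W\le2^t$, a large $c_0$ ensures that $r\le\sqrt M/4$. A uniform $k$-set avoids a given $t$-set with probability at most $p$.

**An accurate policy finds many baskets that avoid one set.** Suppose $G$ is regular and a policy has error at most $1/4$. For a $t$-set $E$, let $Q_E$ be the output law of a run started from $C=S\setminus E$. On $k$-sets, $Q$ is a combination of the laws $Q_E$ with nonnegative weights summing to at most one.

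Call $B\in\mathcal F$ *light* if $Q_E(B)\le1/r$ for every $E$. At most $r\binom Nt\le M/4$ members of $\mathcal F$ are not light. The light members therefore have $P$-mass at least $3/4$ and $Q$-mass at least $1/2$. So they have $Q_E$-mass at least $1/2$ for some $E$.

Make $r$ independent runs from $S\setminus E$. A light $B$ appears with probability $1-(1-Q_E(B))^r\ge rQ_E(B)/2$. The number of distinct members of $\mathcal F$ that appear is at most $r$ and has mean at least $r/4$. With probability at least $1/16$, it is therefore at least $r/16=2u$. Call this event *success*.

**A small policy rarely succeeds.** Fix a policy of size at most $W$ and a $t$-set $E$, and let $G$ be random. Every output avoids $E$. Success thus requires one of two events.

The first is that at least $u$ distinct queried points have values that avoid $E$. There are at most $rNW$ queries, so this has probability at most

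$$\binom{rNW}up^u\le(32eNWp)^u\le2^{-u}.$$

The second is that at least $u$ unqueried points have values among the $r$ outputs. Given the runs, these values are independent and uniform. As $2^\Lambda\ge M^{20}$, this has probability at most

$$\binom Mu\big(r2^{-\Lambda}\big)^u\le\big(32eM2^{-\Lambda}\big)^u\le2^{-u}.$$

By Markov's inequality, the probability over $G$ that success has conditional probability at least $1/16$ is at most $2^{5-u}$. A union bound over policies and sets $E$ gives $2^{W+1}\,2^N\,2^{5-u}=1/4$.

For every remaining regular $G$, a policy with error at most $1/4$ has size at least

$$W+1>\frac{e^{\rho t}}{64eN}.$$

Since $t=\Omega(H/\log N)$ and $\rho=k/N$, this is the stated bound. ∎
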